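# DISCRETE DYNAMIC PROGRAMMING WITH TWO CONTROLLERS AND NOISY PRIVATE MONITORING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two controllers operate a system with finitely many states. Every day each of them chooses an action, they earn a common income, and the system moves at random. Neither sees the state or the other's action. Each receives a private noisy signal, and they have no channel for messages. Future income is discounted by a factor $\beta<1$, and $U(\beta)$ is the largest expected return. We ask whether $(1-\beta)U(\beta)$ converges as $\beta\to1$, and whether one policy is almost optimal, on this scale, for all $\beta$ near 1.

For one controller who sees the state, Blackwell [3] found a policy which is exactly optimal for all $\beta$ near 1, whatever the law of motion. For one controller who sees only signals, Rosenberg, Solan and Vieille [10] answered both of our questions affirmatively, and their theorem has been sharpened in [12] and [6]. The decentralized model [2] reduces to one controller when the controllers share all but a bounded part of their histories [9]. Without such sharing, each must reason about an ever longer private history of the other, and no finite-dimensional belief is available as a state. For two opponents the limit can fail to exist [13], and a Doeblin condition on the motion restores it [5].

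We show that for two cooperating controllers no condition on the motion is needed, provided that the sensors are generic and one of them has enough signals. *Fix any finite law of motion, incomes and initial distribution. Let controller 1 have at least two signals, and let controller 2 have at least as many signals as there are pairs of a joint action and a state. Then for almost every law of the signals, both questions have affirmative answers.* More precisely, under three explicit conditions on the signals, the answers are affirmative at all but countably many levels of added noise (Theorem 2). An example shows that noise alone does not suffice. We do not know whether the exceptional levels occur, or whether the result holds for three controllers.

The proof rests on an alternative. If controller 1 has many acceptable action sequences, he can use the choice among them to tell controller 2 what he will do next. If he has few, a hypercontractive inequality shows that she can learn to predict it. Either way they can stop, agree on a set containing the state, and begin again without private histories.

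**2. Definitions and notation.** The state set $S$, the action sets $A_1,A_2$ and the signal sets $Y_1,Y_2$ are finite, and $A=A_1\times A_2$. The initial state has law $p_0$. In state $s$ the joint action $a$ yields the income $i(s,a)\in[0,1]$. The new state $s'$ has law $q(s'\mid s,a)$, and signals $(y_1,y_2)$ are then drawn from the *sensor* $o(y_1,y_2\mid a,s')$. Controller $j$ observes only $y_j$. A *policy* is a pair $\pi=(\pi_1,\pi_2)$, where $\pi_j$ maps finite sequences from $Y_j$ to $A_j$.

Write $v_N(p,\pi)$ for the expected average income over $N$ days from the initial law $p$, and $V_\beta(\pi)$ for the expected discounted return from $p_0$. Put

$$U(\beta)=\sup_\pi V_\beta(\pi),\qquad u_N=\sup_\pi v_N(p_0,\pi),\qquad \bar u=\limsup_N u_N,$$

$$g(s,\pi)=\liminf_N v_N(s,\pi),\qquad W(p)=\sup_\pi\sum_s p(s)g(s,\pi).$$

Always $W(p_0)\le\liminf u_N\le\bar u$. Call the problem *regular* if $W(p_0)=\bar u$. We have

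$$(1-\beta)V_\beta(\pi)=\sum_{N\ge1}N(1-\beta)^2\beta^{N-1}v_N(p_0,\pi).$$

Hence in a regular problem $u_N$ and $(1-\beta)U(\beta)$ both converge to $\bar u$. Moreover, for every $\epsilon>0$ a single policy $\pi$ satisfies

$$(1-\beta)\,[U(\beta)-V_\beta(\pi)]\le\epsilon,\qquad u_N-v_N(p_0,\pi)\le\epsilon$$

for all $\beta$ near 1 and all large $N$.

For a word $w$ of joint actions, let $Q(w)$ be the transition matrix obtained by playing $w$. Let $sw$ be the set of $s'$ with $Q(w)_{ss'}>0$. Write $w\equiv w'$ if $sw=sw'$ for all $s$. This equivalence respects concatenation and has at most $r=2^{|S|^2}$ classes.

A *cyclic law* is a law of $(a,s')$ under which $a$ is the last letter of a nonempty word $v$, and $s'$ has the stationary distribution of a recurrent class of $Q(v)$. There are countably many cyclic laws. Our conditions on the sensor are these.

(A) All the probabilities $o(y_1,y_2\mid a,s')$ are positive.

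(B) Controller 2 has an unbiased estimate of controller 1's action. That is, for each $a_1\in A_1$ there is a function $\psi_{a_1}$ on $Y_2$ whose mean, given $(a,s')$, is 1 if $a$ has first coordinate $a_1$ and 0 otherwise.

(C) For each $j$, different cyclic laws give different distributions of $y_j$.

Conditions (B) and (C) hold if both marginal sensors have linearly independent rows. Rank conditions of this kind are familiar from repeated games [8]. The signals may be arbitrarily weak.

To *blur* a signal $y_1$ is to replace it, with probability $\delta$, by an independent uniform element of $Y_1$. Denote the resulting sensor by $o^\delta$. For $\delta<1$ it inherits (A)–(C) from $o$.

Until the end of the proof of Theorem 1 we fix $\delta\in(0,1)$ and work with a sensor $o$ satisfying (A)–(C). In a *blurring pair*, controller 1 draws one of finitely many rules $\pi_1$ at random, blurs his own signals, and feeds them to this rule. Controller 2 uses an ordinary rule $\pi_2$. Every policy for $o^\delta$ is imitated by a blurring pair.

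The *history* $h_1$ consists of controller 1's actions and unblurred signals, and $h_2$ consists of controller 2's signals. The drawn rule and the blurred signals affect the system only through the actions, so their conditional law, given the rest of the past, depends only on $h_1$. Controller 1 may therefore equally well draw his actions from their conditional law $\sigma(\cdot\mid h_1)$. We consider only histories whose actions have positive $\sigma$-probability.

The triple $\omega_t=(s_t,h_1,h_2)$ after $t$ days is a Markov chain. It can be started from any state and any two histories of equal length, and the continuation is again a blurring pair.

Fix one signal for each controller. A controller's *plan* at time $t$ is the sequence of actions to be taken if all future signals are this fixed one. For this purpose controller 1 always takes the first action having $\sigma$-probability at least $1/|A_1|$.

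**3. Pauses.** Call a vector $x\in\mathbb R^S$ *secured* if $W(p)\ge\sum_s p(s)x(s)$ for every $p$. For nonempty $B\subset S$, let $\Lambda(B)$ be the infimum of $W(p)$ over the laws $p$ on $B$. Smaller sets have larger $\Lambda$. Since incomes are nonnegative, $\Lambda(B)1_B$ is secured.

LEMMA 1. *Suppose that, from the initial law $p$, the controllers follow a procedure of bounded duration which may use common coins. Suppose that, outside an event called failure, they stop on the same day and name the same secured vector $x$. If $s$ is the state at that time, then*

$$W(p)\ge E[x(s);\ \text{no failure}].$$

PROOF. It suffices to treat each fixed outcome of the coins. There are then finitely many pairs consisting of a stopping day and a vector. For each pair, take the conditional law of $s$ given that pair and no failure, and choose a policy which nearly attains $W$ at that law. On stopping, each controller switches to his or her part of the corresponding policy. Incomes after failure are nonnegative and $\liminf$ is superadditive, so the inequality follows.

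The next lemma lets the controllers hold the system in a cycle while they observe it. Part (a) uses Ramsey's theorem in the way customary in the theory of automata.

LEMMA 2. *There is an integer $m$ with the following property. Let the state be $s$, and let each controller know his or her own component of a joint word $w$. Suppose that either*

(a) *$w$ has length $m$ and controller 2 knows both components, or*

(b) *each component belongs to a commonly known list of at most $k$ words, and $w$ has length at least $r^{k^2}$.*

*Then there is a procedure of bounded duration, called a pause, with an arbitrarily small prescribed probability of failure. Outside failure, the controllers stop together and name the same set $B$, which contains the current state and is contained in $sw'$ for some prefix $w'$ of $w$.*

PROOF. We first arrange that they play an infinite word $xvvv\cdots$, where $x$ is equivalent to a prefix of $w$, $xv\equiv x$, and both know the lengths of $x$ and $v$.

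In case (b), there are lengths $j<j'$ such that the prefixes of these two lengths are equivalent for each of the at most $k^2$ possible joint words. Each controller plays the first $j$ letters of his or her component and then repeats the next $j'-j$.

In case (a), give a word $u$ over $A_1$ a color, namely the set of equivalence classes of the joint words with first component $u$. By Ramsey's theorem, if $m$ is large, the first component of $w$ begins with $u_0u_1\cdots u_r$, where $u_1,\ldots,u_r$ are nonempty and have the same color. Both controllers select the first such factorization. Let $w_0w_1\cdots w_r$ be the corresponding prefix of $w$. There are $j<j'\le r$ with $w_0\cdots w_j\equiv w_0\cdots w_{j'}$. For each $l\ge1$ there is a word $w_l'\equiv w_l$ with first component $u_1$.

Controller 1 plays $u_0u_1u_1\cdots$. Controller 2 plays so that the joint word is $w_0w_1'\cdots w_j'$, followed by repetitions of $w_{j+1}'\cdots w_{j'}'$. Take for $x$ the word $w_0$ with the next $r!$ factors, and for $v$ the following $r!$ factors.

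In both cases, the states at the ends of the repetitions of $v$ form a Markov chain with matrix $Q(v)$ in the closed set $sx$. This chain enters a recurrent class $B\subset sx$. The frequencies of controller $j$'s signals on those days converge to the distribution given by the corresponding cyclic law. Only finitely many cyclic laws can occur, and (C) distinguishes them. After sufficiently many repetitions, both controllers identify $B$ with the required probability.

Fix $M\ge m$, and define

$$\varphi_t=\min\{\Lambda(s_tw):\ w\text{ is a prefix, of length at most }M,\text{ of the joint plan at time }t\}.$$

If controller 2 knew the first $m$ letters of controller 1's plan, a pause would obtain at least $\varphi_t$. Put

$$\gamma_M(n)=\sup\Big[\frac1n\sum_{t<n}E\varphi_t-W(p)\Big],$$

the supremum being over initial laws $p$ and blurring pairs.

The proof of the next lemma adapts the invariant measure argument of [12], and the observation in [6] that the limiting income is preserved along possible transitions.

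LEMMA 3. *For every $M$, $\ \bar u(o^\delta)\le W(p_0)+\limsup_n\gamma_M(n)$.*

PROOF. Consider the compact space of triples $(s,\sigma,\pi_2)$, where $\sigma$ is any randomized rule for controller 1. Playing for one day and replacing the rules by their continuations defines a Feller chain on this space. The expected daily income is a continuous function on it.

Take $N_k\to\infty$ and blurring pairs whose $N_k$-day average incomes tend to $\bar u(o^\delta)$. Consider the joint law of the triple and the first $M$ letters $w$ of the joint plan, at a uniform time in $[0,N_k)$. Pass to a weak limit $\mu$. Its marginal on triples is invariant and has mean income $\bar u(o^\delta)$.

By the ergodic theorem for stationary Markov chains, from almost every triple the average income converges almost surely to a constant $G$ depending on that triple, and $\int G\,d\mu=\bar u(o^\delta)$. The average then converges almost surely to the same constant from every triple reachable with positive probability.

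It is a closed condition that, under the fixed signals, the rules play $w$ with each action of controller 1 having probability at least $1/|A_1|$. So this holds $\mu$-almost surely. Let $w'$ be a prefix of $w$. By (A), there is one pair of continuations $(\sigma',\pi_2')$ such that all the triples $(s',\sigma',\pi_2')$, $s'\in sw'$, are reachable. The rule $\sigma'$ is a mixture of nonrandomized rules. By Fubini's theorem, some policy $\pi$ has $g(s',\pi)=G$ for all $s'\in sw'$. Thus $\Lambda(sw')\ge G$.

Since $\varphi$ is a function of the finite variable $(s,w)$, its mean converges along our subsequence to a limit which is at least $\int G\,d\mu$. This proves the lemma.

**4. Sending and predicting a plan.** Fix a blurring pair and a large horizon $n$. An integer $R$ and a number $\eta>0$ will be chosen in Lemma 5. All estimates below are uniform in the blurring pair and the initial law.

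Let $\theta$ be the product of $1/(2|A_1|)$, the least value of $o$, and the least positive value of $q$. Let $\tau$ be the largest multiple of $R$ with

$$\theta^\tau\ge n^{-1/2}. \tag{1}$$

Thus $\tau$ is of order $\log n$. Divide time into *windows* of $\tau$ days, and each window into *blocks* of $R$ days.

At the start of a window, let $D$ be the set of words in $A_1^\tau$ for which, along some sequence of controller 1's signals, the product of the $\sigma$-probabilities of the letters is at least $(2|A_1|)^{-\tau}$. The set $D$ depends only on $h_1$. Any given word outside $D$ is played with probability at most $(2|A_1|)^{-\tau}$. Hence, given the past,

$$P(\text{the word played is not in }D)\le2^{-\tau}. \tag{2}$$

Call the window *free* if $|D|>2^{\eta\tau}$.

LEMMA 4. *Given $R$ and $\eta$, there are $c_1>0$ and, for large $n$, a scheme using common coins with the following properties. Controller 2 follows $\pi_2$ for the first $\tau-m$ days of a window. If the window is free, controller 1 selects a word of $D$ and plays its first $\tau-m$ letters; otherwise he follows $\sigma$. Except with conditional probability $n^{-c_1}$, controller 2 then determines correctly whether the window is free and, if it is, the last $m$ letters of the selected word.*

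PROOF. For each $z\in A_1^m$, each day $t\le\tau-m$ of the window and each $a_1\in A_1$, draw an independent fair sign $\zeta_z(t,a_1)$. The *score* of $z$ is the sum of $\zeta_z(t,a_1)$ along the actions played by controller 1.

In a free window, he first selects, without looking at the signs, an ending $z$ shared by at least $2^{\eta\tau}|A_1|^{-m}$ words of $D$. Regard the beginnings of these words as 0–1 vectors indexed by $(t,a_1)$. Sauer's lemma [11] says that a family of more than $\sum_{j<k}\binom Nj$ binary vectors of length $N$ takes all patterns on some $k$ coordinates. So our vectors take all patterns on some $c_2\tau$ or more coordinates, where $c_2>0$ depends only on $\eta$ and $|A_1|$.

He chooses a word which, on those coordinates, has its ones exactly where $\zeta_z=1$. This choice uses no other signs. By Hoeffding's inequality, outside a probability exponentially small in $\tau$, the score of $z$ is at least $c_2\tau/3$ and every other score is at most $c_2\tau/12$. In a window which is not free, the latter bound holds for all scores.

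Controller 2 estimates each score by $\sum_{t,a_1}\zeta_z(t,a_1)\psi_{a_1}(y_{2,t})$. By (B) and Azuma's inequality, all her errors are at most $c_2\tau/12$, again outside an exponentially small probability. She looks for an estimate exceeding $c_2\tau/5$.

We shall use the following result of Ahlswede and Gács [1]. If a pair $(Y,Y')$ takes finitely many values and all its joint probabilities are positive, there is $d\in(1,2)$ such that $\|E(f(Y')\mid Y)\|_2\le\|f(Y')\|_d$ for all $f$. For a given $d$, this inequality passes to products of independent pairs. For such a product, with $\kappa=1/d-1/2>0$, it gives

$$P(Y\in H,\ Y'\in E)\le P(Y\in H)^{1/2}P(Y'\in E)^{1/2+\kappa}. \tag{3}$$

A *guess started at $t_0$* is a guess, made at a time $t\ge t_0$, of the first $m$ letters of controller 1's plan at time $t$. It may use both histories up to $t_0$ and controller 2's signals up to $t$.

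LEMMA 5. *For every $\epsilon>0$ there are $R,\eta,K$ and rules for guessing such that, for large $n$, the following holds with probability at least $1-1/n$. For every window start $t_0$ and every $t_1$ with $t_0<t_1\le n$, the guesses started at $t_0$ are wrong at no more than*

$$\tfrac14\epsilon(t_1-t_0)+K\tau F+Kn^{2/3}$$

*times in $[t_0,t_1)$, where $F$ is the number of free windows beginning in this interval.*

PROOF. We may suppose that $T=t_1-t_0$ is a multiple of $R$. Condition on $\omega_{t_0}$, and generate the future by actually blurring the signals. Let $\xi$ be the continuation at $t_0$ of controller 1's nonrandomized rule. Its law is determined by $h_1$. Each estimate below fails with probability $O(n^{-4})$, so we may afterwards sum over $t_0,t_1$.

*Step 1: few blocks are exceptional.* For block $k$ consider three words in $A_1^R$:

- $w_k$, the word which controller 1 plays;
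- $d_k$, the word which $\xi$ would play if every blurred signal in the block were his fixed signal;
- $w_k^*$, the most frequent continuation among the words of $D$ agreeing with his actions so far in the window.

Ties, and the case in which no word agrees, are settled by a fixed rule. Both $d_k$ and $w_k^*$ are determined before the block, the first by $\xi$ and the blurred signals, the second by $h_1$. Call the block *exceptional* unless the three words coincide.

Whenever $w_k\ne w_k^*$, the number of agreeing words of $D$ is at least halved. So this happens at most $\eta\tau$ times in a window which is not free and whose word lies in $D$. By (2) and Azuma's inequality, it happens at most $2\eta T+\tau F+O(n^{2/3})$ times in all.

Given the entire past, $w_k=d_k$ has probability at least $(\delta/|Y_1|)^R$. Thus $d_k\ne w_k^*$ leads to $w_k\ne w_k^*$ with at least this probability. By Azuma's inequality again, the number $N$ of exceptional blocks satisfies

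$$N\le K_1(\eta T+\tau F)+O(n^{2/3}), \tag{4}$$

where $K_1$ depends on $R$ but not on $\eta$.

*Step 2: a simulation reproduces the actions.* Let $\alpha$ be the list of exceptional blocks, with their words $d_k,w_k$. Give lists a prior law $\operatorname{pr}$, under which blocks are listed independently with a probability $\vartheta\le1/2$ and the listed words are uniform.

Let $Z$ record, for every block, the words $d_k,w_k$, controller 2's signals, and the state at the end of the block. It determines all joint actions. Let $Y$ be controller 1's unblurred signals in the interval, and let $Y'$ consist of $\xi$ and his blurred signals. Let $E_Z$ be the set of $Y'$ which produce the words $d_k,w_k$ recorded in $Z$. Multiplication of the daily probabilities gives

$$P(Z,Y,Y')=\nu(Z)\,\mu_Z(Y,Y')\,1\{Y'\in E_Z\}.$$

Here $\nu(Z)$ is the probability of the recorded states and signals when the recorded joint actions are played as a fixed sequence. The law $\mu_Z$ is the corresponding conditional law of $(Y,Y')$.

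Under $\mu_Z$ the blocks are independent of each other and of $\xi$, since the states between them are given. Each block has one of finitely many laws for its pair of unblurred and blurred signals, and all these laws are strictly positive. The factor $\xi$ is paired with a constant. So (3) holds for $\mu_Z$, with $\kappa$ depending on $R$ but not on $Z$ or $T$.

For a fixed list $\alpha$, consider another way for controller 1 to act. In a listed block he takes the listed $d_k,w_k$, and otherwise he takes $d_k=w_k=w_k^*$. This rule is deterministic and uses only the past. Let $H_{Z,\alpha}$ be the set of $Y$ for which it produces the words in $Z$. Total probability for the two ways of acting gives

$$\sum_Z\nu(Z)\mu_Z(E_Z)=1,\qquad\sum_Z\nu(Z)\mu_Z(H_{Z,\alpha})=1.$$

If the true list is $\alpha$, then $Y\in H_{Z,\alpha}$ and $Y'\in E_Z$. From (3) and the Schwarz inequality, for every $z>0$,

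$$P\big(\text{the list is }\alpha,\ \mu_Z(E_Z)^\kappa\le z\big)\le z\sum_Z\nu(Z)\,\mu_Z(H_{Z,\alpha})^{1/2}\mu_Z(E_Z)^{1/2}\le z.$$

Take $z=\operatorname{pr}(\alpha)n^{-4}$ and sum over $\alpha$. Except with probability $n^{-4}$, the true $Z$ and $\alpha$ satisfy

$$\mu_Z(E_Z)^\kappa>\operatorname{pr}(\alpha)n^{-4}. \tag{5}$$

Now define a random *forecaster*. It draws $\xi$ from its law, a list from $\operatorname{pr}$, and uniform guesses for the states at all block boundaries. Before each block it forecasts the listed $w_k$, if there is one, and otherwise the word $d_k$ computed from its own simulated blurred signals. After the block it simulates that block's blurred signals. For this it uses the block law described above, with its guessed states, its forecast, and controller 2's actual actions and signals. If that law is undefined, it acts arbitrarily.

Identify a forecaster $e$ with all its random choices, made in advance, and let $P_{t_0}$ be their law. This construction does not depend on $t_1$.

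Suppose that the list and the guessed states are correct. Then the forecaster generates each $Y'\in E_Z$ with probability $\mu_Z(Y')$, and in that case all its forecasts are right. So the $P_{t_0}$-measure $\chi$ of the forecasters which are right throughout the interval is at least $|S|^{-1-T/R}\operatorname{pr}(\alpha)\mu_Z(E_Z)$. Also

$$-\log\operatorname{pr}(\alpha)\le2\vartheta T/R+N\log(|A_1|^{2R}/\vartheta).$$

Choose $\vartheta$ with $2\vartheta(1+1/\kappa)\le1$. Then (5) gives, with $K_2$ depending on $R$ but not on $\eta$,

$$\log(1/\chi)\le(1+\log|S|)\,T/R+K_2(N+\log n). \tag{6}$$

*Step 3: controller 2 combines the forecasters.* We use exponential weights [4]. Let $\ell_t(e)$ be 1 if $e$ is wrong about the action at time $t$, and 0 otherwise. If $e$ forecasts $a_1$, put $\hat\ell_t(e)=1-\psi_{a_1}(y_{2,t})$. By (B) this is an unbiased estimate of $\ell_t(e)$. Let $C\ge1$ bound its absolute value, and let $0<\lambda\le1/(4Cm)$.

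Let $P_t$ have density proportional to $\exp(-\lambda\sum_{t_0\le t'<t}\hat\ell_{t'})$ with respect to $P_{t_0}$. At time $t$, controller 2 guesses the forecast for the next $m$ days which has the greatest $P_t$-measure. If these days do not lie in one block, she guesses arbitrarily.

Below, sums are over $[t_0,t_1)$. From $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\log\int e^{-\lambda\sum\hat\ell_t}\,dP_{t_0}\le-\lambda\sum P_t(\hat\ell_t)+\lambda^2C^2T.$$

By Hoeffding's lemma and Markov's inequality, except with probability $n^{-4}$,

$$\log\int e^{\lambda\sum(\hat\ell_t-\ell_t)}\,dP_{t_0}\le\lambda^2C^2T+4\log n.$$

The product of these two integrals is at least $\chi^2$, by the Schwarz inequality on the set where every $\ell_t$ vanishes. Azuma's inequality replaces $\sum P_t(\hat\ell_t)$ by $\sum P_t(\ell_t)$, and we obtain

$$\sum P_t(\ell_t)\le(2/\lambda)\log(1/\chi)+2\lambda C^2T+O(n^{2/3}). \tag{7}$$

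For $j\le m$ we have $P_t\le2P_{t+j}$. Suppose that the next $m$ days lie in one block, and that the guess differs from the word actually played. Then the latter has $P_t$-measure at most $1/2$, so $\sum_{j<m}P_{t+j}(\ell_{t+j})\ge1/4$. The guess therefore differs from the word played at no more than

$$4m\sum P_t(\ell_t)+mT/R \tag{8}$$

times.

Finally, given the past, the word played equals the planned word with probability at least $\theta^m$. Apply Azuma's inequality along each residue class modulo $m$. The number of wrong guesses of the plan is at most $\theta^{-m}$ times (8), plus $O(n^{2/3})$. Substitute (7), (6) and (4). Choosing first $\lambda$ small, then $R$ large, and then $\eta$ small makes the coefficient of $T$ at most $\epsilon/4$.

**5. Policies for $\beta$ near 1.** Free windows may alternate with the others on many time scales. We deal with one scale at a time. In the next lemma the prediction error $\epsilon$ enters through a maximum, so it does not accumulate when the lemma is repeated.

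LEMMA 6. *For every $\epsilon\in(0,1)$ there is $c\in(0,1)$ such that, for all sufficiently large $n$ and all $M\ge m$,*

$$\gamma_M(n)\le\Gamma+(\log n)^{-1/2},\qquad\text{where }\ \Gamma=\max\Big\{\epsilon,\ \max_{n'\le n^{1-c/2}}\gamma_M(n')\Big\}.$$

*The lower bound on $n$ does not depend on $M$.*

PROOF. Take $R,\eta$ from Lemma 5 and $c_1$ from Lemma 4. Put

$$c=\min(1/30,\ c_1/5),\qquad J=\lceil n^{1-3c}\rceil,\qquad l=\log n.$$

Call a quantity *negligible* if it is $O(l^{-1}\log l)$, uniformly in $M$. Fix an initial law $p$ and a blurring pair.

*Step 1: choice of a scale.* Place *cuts* at time 0 and at the start of every $J$th free window. They divide $[0,n)$ into *segments*. Let $L(t)$ be the length of the segment containing $t$.

Among the integers $b\in[n^{1-2c},n^{1-c}]$ there are at least a constant times $l/\log l$ for which the intervals $(b/l^3,bl)$ are disjoint. So we can fix $b$ such that, for uniform $t$, the probability of $b/l^3<L(t)<bl$ is negligible. Put $b'=\lceil b/l\rceil$, and draw an independent uniform integer $t^*$ in $(b',n-b]$.

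Call the process *busy* if $[t^*-b',t^*]$ contains at least two cuts. Call it *quiet* if $[t^*-b',t^*+b)$ contains none. We claim that

$$P(\text{busy})+P(\text{quiet})\ge1-\text{negligible},\qquad P(L(t^*)\ge b)\le P(\text{quiet})+\text{negligible}. \tag{9}$$

Indeed, consider the three times $t^*-b'$, $t^*-\lfloor b'/2\rfloor$ and $t^*$. Each is nearly uniform. Only $O(n/l)$ times lie within $2b$ of an end of a segment of length at least $bl$. So, outside a negligible probability, each of the three either has $L\le b/l^3$ or is more than $2b$ from both ends of its segment. If any of them is of the second kind, the process is quiet. Otherwise the first two are closely followed by cuts, so that the process is busy, and $L(t^*)<b$. This proves (9).

Say that there is a *miss* at time $t$ if the guess started at the last cut not after $t$ is wrong, or if the guess started at the preceding cut, when there is one, is wrong. Consider a segment of length $L\ge b$ whose predecessor has length $L'$, with $L'=0$ if there is none. By Lemma 5 it contains at most

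$$\tfrac14\epsilon(2L+L')+O(J\tau+n^{2/3})$$

misses. Each predecessor either has length at least $b$ itself, or is shorter than $L$. So the sum of the $L'$ is at most twice the sum of the $L$. There are at most $n/b$ such segments, and $(J\tau+n^{2/3})/b$ is negligible.

Let $\bar e$ be the proportion of misses in $[t^*,t^*+b)$. Summing our bound and using (9), we get

$$E(\bar e;\ \text{quiet})\le\epsilon P(\text{quiet})+\text{negligible}.$$

Let $\bar\varphi$ be the average of $\varphi_t$ over $[t^*,t^*+b)$, and define

$$X=\begin{cases}\bar\varphi-\Gamma&\text{if the process is busy,}\\ \bar\varphi-\bar e&\text{if it is quiet,}\\ \bar\varphi-1&\text{otherwise.}\end{cases}$$

Since $\epsilon\le\Gamma\le1$, we have $|X|\le1$ and

$$EX\ge\frac1n\sum_{t<n}E\varphi_t-\Gamma-\text{negligible}. \tag{10}$$

Fix a value of $t^*$ for which (10) holds. It remains to show that $W(p)\ge EX-\text{negligible}$.

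*Step 2: a procedure with restarts.* For $t\le t^*$, let $f(\omega_t)$ be the expectation of $X$ when the chain is started from $\omega_t$. This is defined for every state and pair of histories, because $X$ does not depend on the states before $t^*$. Along the chain, $f$ is a martingale.

The controllers now keep a notional clock and notional histories, and follow the blurring pair as though these were real. At the start of each window ending by notional time $t^*$, a common coin *marks* the window with probability $\rho=n^{-1+4c}$. In a marked window they use Lemma 4. If it is not free, play continues unchanged.

If it is free, then after $\tau-m$ days they pause as in Lemma 2(a), with failure probability at most $1/n$. The two components of the word are the last $m$ letters of controller 1's selected word and the first $m$ letters of controller 2's plan. The pause produces a set $B$. They then *restart*. By a fixed rule they select two histories, ending at a common time among the last $m+1$ times of the window, which maximize

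$$\min_{s\in B}f(s,h_1,h_2).$$

They adopt these as their notional histories and resume play. Both know both histories up to the latest restart. An error in Lemma 4 or in a pause counts as failure. The total probability of such errors is at most $\rho n(n^{-c_1}+n^{-1})$, which is negligible.

We estimate the loss in $f$ from a restart. For a window beginning at $t$, put

$$\Delta(\omega_t)=E\big[(f(\omega_{t+\tau})-f(\omega_t))^2\mid\omega_t\big],$$

computed for the original chain. Let $s$ be the state at the start of the pause, and let $w'$ be the prefix for which $B\subset sw'$. Extend $h_1$ through $w'$ by the selected word, with a signal sequence which witnesses its membership in $D$. Extend $h_2$ by the signals received before the pause, and then by her fixed signal.

For every $s'\in B$, the original chain passes from $\omega_t$ to $s'$ with these histories with probability at least $\theta^\tau\ge n^{-1/2}$. By the martingale property, the value of $f$ there differs from $f(\omega_t)$ by at most $n^{1/4}\Delta(\omega_t)^{1/2}$. These histories are candidates in the maximization. So the restart lowers $f$ by at most that amount.

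In an unmarked window the expected increase of $f^2$ is $\Delta$, and in a marked window $f^2$ falls by at most 1. Summing over the windows reached by the procedure gives $(1-\rho)E\sum\Delta\le1+\rho n$. The expected loss from all restarts is therefore at most

$$\rho\,n^{1/4}E\sum\Delta^{1/2}\le\rho\,n^{3/4}\Big(E\sum\Delta\Big)^{1/2}=O(n^{-1/4+6c}).$$

Thus, if the procedure is stopped at a restart or at notional time $t^*$, and $f$ is given the value $-1$ on failure, the final value of $f$ has expectation at least $EX-\text{negligible}$.

We also count it as failure if $J$ successive free windows, among those eligible for marking, go unmarked. This has probability at most $n(1-\rho)^J\le ne^{-n^c}$. Outside failure, a procedure which reaches $t^*$ has the following property.

(∗) If $0<t'<t''\le t^*$ are consecutive cuts in the notional history, then the latest restart is later than $t'$.

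For otherwise the $J$ free windows between these cuts were all played after that restart, and none was marked.

*Step 3: stopping.* The controllers stop at the first restart whose adopted history contains a cut in $[t^*-b',t^*]$. Let $t'$ be its notional time. They name the vector

$$x(s)=E\Big[\frac1{t^*+b-t'}\sum_{t'\le t<t^*+b}\varphi_t\ \Big|\ \omega_{t'}=(s,h_1,h_2)\Big]-\Gamma,$$

computed for the original chain. This vector is secured, because the continuation is a blurring pair and $t^*+b-t'\le b+b'\le n^{1-c/2}$. From this history the process cannot be quiet, so $X\le\bar\varphi-\Gamma$. Hence $x(s)\ge f(s,h_1,h_2)-b'/b$.

Suppose instead that they reach $t^*$ without stopping or failing. By (∗), the process is not busy. They draw a common uniform time $t\in[t^*,t^*+b)$ and follow the blurring pair until $t$. They then pause on the first $m$ letters of their plans and name $\Lambda(B)1_B$. For controller 1's plan, controller 2 uses the guess started at the last cut in the commonly known part of the history. A wrong guess counts as failure and contributes zero in Lemma 1.

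If the process is quiet, (∗) shows that her guess is one of the two in the definition of a miss. When it is right, the pause obtains at least $\varphi_t$, except with probability $1/n$. If the process is not quiet, then $X\le0$. So the expected contribution of this ending is at least $f(\omega_{t^*})-1/n$.

Lemma 1 now gives $W(p)\ge EX-\text{negligible}$. With (10), this completes the proof.

We can now compare the two sensors. Any income rate which is approached along some sequence of horizons with the blurred sensor can be sustained forever, to within any $\epsilon$, with the original one.

THEOREM 1. *If $o$ satisfies* (A)–(C) *and $0<\delta<1$, then*

$$\bar u(o^\delta)\le W(p_0;o).$$

PROOF. Fix $\epsilon\in(0,1)$, and take $c$ from Lemma 6. Choose $n_0$ so that the lemma holds for $n>n_0$ and

$$(\log n_0)^{-1/2}\sum_{j\ge0}(1-c/2)^{j/2}\le\epsilon.$$

At a given time before $n_0$, each controller has at most $k=(|A_1||Y_1||Y_2|)^{n_0}$ possible histories, and hence at most $k$ possible plans. Take $M=\max(m,r^{k^2})$. Lemmas 2(b) and 1 give $W(p)\ge E\varphi_t$ for every $t<n_0$. Thus $\gamma_M(n)\le0$ for $n\le n_0$.

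For larger $n$, apply Lemma 6 repeatedly, passing each time to a maximizing $n'$, until the horizon is at most $n_0$. Each passage multiplies $\log n$ by at most $1-c/2$. The additive errors therefore total at most $\epsilon$, and $\gamma_M(n)\le2\epsilon$ for all $n$. By Lemma 3, $\bar u(o^\delta)\le W(p_0;o)+2\epsilon$.

THEOREM 2. *Let the law of motion, the incomes and the initial law be arbitrary, and let $o$ satisfy* (A)–(C). *For all but countably many $\delta\in[0,1)$, the problem with sensor $o^\delta$ is regular. For each such $\delta$:*

(a) *$(1-\beta)U(\beta)$ and $u_N$ converge to the same limit;*

(b) *for every $\epsilon>0$, one nonrandomized policy is within $\epsilon$ of $(1-\beta)U(\beta)$ in normalized discounted return for all $\beta$ near 1, and within $\epsilon$ of $u_N$ in average income for all large $N$.*

PROOF. If $0\le\delta<\delta'<1$, then $o^{\delta'}$ is obtained by blurring $o^\delta$. By Theorem 1,

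$$\bar u(o^{\delta'})\le W(p_0;o^\delta)\le\bar u(o^\delta).$$

So $\delta\mapsto\bar u(o^\delta)$ is nonincreasing, and the problem is regular wherever this function is continuous from the right.

COROLLARY. *Fix the law of motion, the incomes and the initial law, and suppose that $|Y_1|\ge2$ and $|Y_2|\ge|A||S|$. Then the problem is regular for Lebesgue almost every sensor. The same holds among sensors whose two signals are conditionally independent.*

PROOF. Almost every sensor is positive. For almost every sensor the second marginal has linearly independent rows, which gives (B), and (C) for $j=2$. For $j=1$, condition (C) excludes countably many proper affine subspaces.

The function $\bar u(o)$ is Borel, being an upper limit of continuous functions. By Theorem 1, a sensor which satisfies (A)–(C) and is not regular lies in the Borel set where $\bar u(o)>\limsup_k\bar u(o^{1/k})$. Fix the second marginal. Blurring then moves sensors along rays toward a single point, at which $y_1$ is independent and uniform. As in Theorem 2, each ray contains only countably many members of our Borel set which satisfy (A)–(C). Polar coordinates and Fubini's theorem give the result in both classes of sensors.

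The following example shows that (A) alone is not enough. It makes the controllers store authenticated data for the system, an idea due to Feige and Shamir [7]. Widely separated waiting times then cause oscillation, as in Ziliotto [13].

EXAMPLE. *A problem with positive, conditionally independent sensors in which $(1-\beta)U(\beta)$ has no limit, at any level $\delta<1$ of blurring.* Arithmetic is modulo 101. A *key* is a pair $(u,v)$. The *tag* of a message $(m_1,m_2,m_3)$ under this key is $v+m_1u+m_2u^2+m_3u^3$.

The system first writes a list of cells. Each cell has two independent uniform keys, one for each controller. A controller's *record* for a cell is a message together with its tag under that controller's key. The message is $(1,0,0)$ for the last cell. For any other cell it is 0 followed by the other controller's key for the next cell. The state retains only the keys of the first, current and next cells, the current records, and a few flags.

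On each day of writing, both controllers say "wait," "more" or "last." Disagreement ends the process, with zero income forever. "More" and "last" create a cell. After the last cell, the next command other than "wait" starts the reading. Independently for each controller, the signal is his or her current record with probability $1/2$, and uniform otherwise. A blank replaces the record before the first cell and after writing has ended.

On each day of reading, both submit records. The process ends unless both tags are valid under the current keys. The system then passes to the keys in the messages, or back to the first keys if controller 1's message begins with 1. Each day it also tosses a coin with probability $1/100$ of heads. The first complete pass through the list with only heads starts an income of 1 per day. The second such pass ends the process. There is no other income.

Suppose that a list of length $L$ is read correctly. Measured from the start of reading, the normalized return is $z(1-z)$, where $z$ is the expected discount over the wait for a pass with only heads. Summing the geometric series gives

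$$z(1-z)=\frac{x_L}{(1+x_L)^2},\qquad x_L=100^L(\beta^{-L}-1),\qquad x_{L+1}\ge100\,x_L.$$

Choose $\beta$ so that $x_L=1$, and let $L\to\infty$. By waiting $L$ days at each cell, the controllers learn all their records with probability tending to 1. The discount over the writing also tends to 1. Hence $\limsup(1-\beta)U(\beta)\ge1/4$.

For an upper bound, fix any policy. For each $j$, consider the process in which controller $j$ alone gives the commands, and the system proceeds as though all submissions were correct. Each of that controller's numbers $v$ masks a single tag. So his or her signals are independent of the corresponding numbers $u$. A false record can be valid for at most three values of $u$. The first false submission is therefore valid with probability at most $3/101$.

The real process agrees with both of these processes until the first disagreement or false submission, and it survives that event with probability at most $6/101$. Now choose $\beta$ so that $x_L=1/10$. Every list length then gives a normalized return of at most $1/10$. Consequently

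$$\liminf_{\beta\to1}(1-\beta)U(\beta)\le\frac1{10}+\frac6{101}<\frac14\le\limsup_{\beta\to1}(1-\beta)U(\beta).$$

Both arguments remain valid after blurring with any $\delta<1$.

## REFERENCES

[1] AHLSWEDE, R. and GÁCS, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* **4** 925–939.

[2] BERNSTEIN, D. S., GIVAN, R., IMMERMAN, N. and ZILBERSTEIN, S. (2002). The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* **27** 819–840.

[3] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[4] CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games*. Cambridge Univ. Press.

[5] CHATTERJEE, K., LURIE, D., SAONA, R. and ZILIOTTO, B. (2026). Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

[6] CHATTERJEE, K., SAONA, R. and ZILIOTTO, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47** 100–119.

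[7] FEIGE, U. and SHAMIR, A. (1992). Multi-oracle interactive protocols with constant space verifiers. *J. Comput. System Sci.* **44** 259–271.

[8] FUDENBERG, D., LEVINE, D. and MASKIN, E. (1994). The folk theorem with imperfect public information. *Econometrica* **62** 997–1039.

[9] NAYYAR, A., MAHAJAN, A. and TENEKETZIS, D. (2013). Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Automat. Control* **58** 1644–1658.

[10] ROSENBERG, D., SOLAN, E. and VIEILLE, N. (2002). Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30** 1178–1193.

[11] SAUER, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

[12] VENEL, X. and ZILIOTTO, B. (2016). Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* **54** 1983–2008.

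[13] ZILIOTTO, B. (2016). Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Ann. Probab.* **44** 1107–1133.
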